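# Recovering Soft Bellman Rewards from Efficiently Samplable Demonstrations Is Hard on Average Exactly When One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine when demonstrations can replace planning in maximum discounted causal entropy inverse reinforcement learning. Our models are given by public circuits and may have exponentially many states; the horizon, features, and weights are polynomially bounded. For arbitrary experts the problem is PSPACE-hard. For soft Bellman experts whose demonstrations can be sampled efficiently, we prove that three statements are equivalent: reward weights can be recovered in polynomial time, actions can be predicted in polynomial time, and one-way functions do not exist. Success here is on average, for infinitely many sizes, with any inverse-polynomial error and failure probability, and weight error is measured by the information matrix. The main step constructs a model whose soft Bellman policy carries out a zero-knowledge proof. If one-way permutations exist, then one feature and two actions suffice, the weight is well identified statistically, and no polynomial-time learner can noticeably beat a coin flip in deciding whether it is near 0.7 or near 1.4. In contrast, when the action set has polynomial size and a soft Bellman expert can be queried repeatedly at a state, recovery takes polynomial time unconditionally.**

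## I. Introduction

Inverse reinforcement learning (IRL) seeks the reward behind observed decisions. Maximum causal entropy IRL [1] was extended to the infinite horizon by Bloem and Bambos [2], who called the result maximum discounted causal entropy (MDCE) IRL. Their algorithms derive a soft Bellman policy for each trial value of the reward weights. They note that realistic queuing networks would be larger than the one they solve and suggest approximating this step. In a large model, however, the expert has already done the planning, and the demonstrations display the outcome. This raises a basic question. If the model is known, the expert is soft-optimal, and the weights are statistically identified, must enough demonstrations make the weights easy to compute?

Earlier work leaves this question open. Identifiability [3] and statistical rates [4] concern the information in the data. Hardness results for graphical models [5], [6] concern learners that see only sufficient statistics. Conditional choice probability methods [7], [8] and their recent relatives [9] avoid planning, but start from an estimate of the expert's policy; see [10] for a survey. Expert state resets can speed up imitation [11], which is a different goal from recovering weights. In learning theory, pseudorandom functions make distributions hard to learn [12], zero knowledge implies hardness of learning [13], and general prediction is feasible exactly when one-way functions do not exist [14]–[16].

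Those cryptographic lower bounds hide a large unknown object, such as a key. Here the dynamics and features are public, and the unknown may be a single number. Moreover, a maximum entropy expert cannot merely appear random. If a policy with noticeably more entropy produced indistinguishable trajectories in the same model, it would collect nearly the same reward, contradicting the expert's optimality.

In this paper, we show that the answer is nevertheless negative if one-way functions exist, and that this assumption is necessary for efficiently samplable demonstrations (Theorem 6). The result concerns average-case recovery in circuit-described models with polynomially bounded parameters. In this sense, IRL and behavioral cloning are computationally equivalent.

The main new ingredient is a model in which *maximizing causal entropy makes the expert a zero-knowledge prover*. The expert chooses between two rooms, trading a visible cost against the entropy available inside. Its play in both rooms is fully observed, yet the difference in entropy stays hidden. With a one-way permutation, this hides one weight in a two-action model (Theorem 2). With an arbitrary one-way function and bit-string actions, it hides the weight on an inverse-polynomial fraction of instances (Theorem 3), which suffices for the equivalence.

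The other ingredients adapt known ideas. Our reduction from IRL to prediction is a version of the estimator of [8], with simulated instruments and a bound that does not involve the number of states. Our predictor follows [14]–[16]. The PSPACE bound is a direct use of interactive proofs, in the spirit of [17].

Section II gives definitions, and Section III treats arbitrary experts. Section IV constructs the zero-knowledge policies. Section V gives algorithms, Section VI proves the equivalence, and Section VII concludes.

## II. Preliminary Definitions and Assumptions

### A. Succinct Markov Decision Processes

A *model* $M$ has bit strings as states and action set $\mathcal A=\{0,1\}^d$. It is specified by circuits that sample $P_0$ and $P(\cdot|s,a)$ from uniform bits, a circuit computing a feature vector $f(s,a)\in\mathbf Q^K$, and a rational discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. As in the algorithms of [2], entropy and features share this discount factor.

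The model has *size at most* $N\ge2$ if $N$ bounds its description length, $K$, $d$, $H$, and every $|f_k(s,a)|$. Weights lie in $\Theta=[-N,N]^K$. A trajectory records all states and actions, but not the simulator's random bits. Logarithms are natural unless marked otherwise. We suppress exponentially small rounding errors in the algorithms of Section V.

### B. Soft Bellman Policies

The soft Bellman policy is $\pi_\theta(a|s)=|\mathcal A|^{-1}\exp(Q_\theta(s,a)-V_\theta(s))$, where

$$Q_\theta(s,a)=\theta^\top f(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\theta(s'),\qquad V_\theta(s)=\log\frac1{|\mathcal A|}\sum_a\exp Q_\theta(s,a).\tag{1}$$

These values differ from those of [2] by a constant. The policy maximizes

$$\mathbf E\sum_{t\ge0}\gamma^t\left[\theta^\top f(S_t,A_t)-\mathrm{KL}\big(\pi(\cdot|S_t)\,\|\,\text{uniform}\big)\right],\tag{2}$$

and the maximum from state $s$ is $V_\theta(s)$. Thus $\pi_\theta$ solves the MDCE IRL problem whenever its feature expectation vector $\mathbf E\sum_t\gamma^tf(S_t,A_t)$ equals the expert's.

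### C. Measuring Accuracy

Let $F(s,a)$ be the expected discounted feature sum under $\pi_\theta$ starting from $(s,a)$. Define

$$\psi(s,a)=F(s,a)-\sum_{a'}\pi_\theta(a'|s)F(s,a'),\qquad I(\theta)=\mathbf E_{\pi_\theta}\sum_t\gamma^t\psi(S_t,A_t)\psi(S_t,A_t)^\top .$$

Differentiating (1) shows that $\psi=\nabla_\theta\log\pi_\theta$. It also shows that the *information matrix* $I(\theta)$ is the Jacobian of the feature expectation vector, and hence the Hessian of the MDCE dual objective. The error of an estimate $\tilde\theta$ is

$$\mathrm{err}(\tilde\theta,\theta)=(\tilde\theta-\theta)^\top I(\theta)(\tilde\theta-\theta).$$

This ignores unidentified directions, such as reward shaping. If the eigenvalues of $I(\theta)$ are at least $\lambda>0$, then $\|\tilde\theta-\theta\|_2^2\le\mathrm{err}/\lambda$.

A *predictor* is a stationary policy $\hat\pi\ge\exp(-N^2)$, given by a circuit that computes the probability of each action bit from the state and the preceding bits. Its excess discounted log-loss is

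$$\mathcal L(\hat\pi,\theta)=\sum_t\gamma^t\kappa_t,\qquad \kappa_t=\mathbf E_{\pi_\theta}\mathrm{KL}\big(\pi_\theta(\cdot|S_t)\,\|\,\hat\pi(\cdot|S_t)\big).$$

### D. Demonstration Data

A *source* consists of a polynomial $N=N(n)\ge n$ and two algorithms that run in time polynomial in $n$. The first turns a uniformly random secret string $\sigma$ into a model of size at most $N$. The second uses $\sigma$ and fresh random bits to produce a trajectory of $t_{\rm f}=N^2$ steps.

We say that $\theta\in\Theta$ *explains* $\sigma$ if the law of this trajectory is within total variation distance $2^{-n}$ of its law under $\pi_\theta$. The source need not know such a $\theta$, and none need exist. Learners will be charged only for errors on explained instances.

A *learner* is a randomized polynomial-time algorithm, which may depend on the source. It receives $1^n$, the circuits of the model, and as many independent demonstrations as it requests. It does not receive $\sigma$.

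### E. One-Way Functions

A quantity is *negligible* if it is eventually below every inverse polynomial in $n$. A polynomial-time function $g$ is *one-way* if every randomized polynomial-time algorithm, given $1^n$ and $g(x)$ for uniform $x\in\{0,1\}^n$, finds a preimage with negligible probability. It is a *one-way permutation* if it also permutes each $\{0,1\}^n$. Sums and inner products of bit strings are over $\mathbf F_2$.

*Fact 1* [18]: Suppose that one-way functions do not exist. Let $\Gamma(1^n,\cdot)$ be a polynomial-time function of a uniform string $\omega$ of polynomial length, and let $\zeta$ be an inverse polynomial. Some randomized polynomial-time algorithm $\mathrm{Inv}$ makes $(\mathrm{Inv}(\Gamma(\omega)),\Gamma(\omega))$ and $(\omega,\Gamma(\omega))$ $\zeta$-close in total variation for infinitely many $n$.

*Fact 2* [19]: If $g$ is one-way and $x,r$ are uniform in $\{0,1\}^n$, then no randomized polynomial-time algorithm predicts $\langle r,x\rangle$ from $(g(x),r)$ with non-negligible advantage.

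A *pad scheme* efficiently maps a uniform seed $\omega$ to a string $\mathrm{lock}(\omega)$ and a bit $\mathrm{pad}(\omega)$. It is *binding* if the lock determines the pad. It is *hiding* if polynomially many independent pairs (lock, pad) are computationally indistinguishable from the same locks paired with fresh uniform bits.

*Fact 3:* The following schemes are hiding, by the cited results and the standard hybrid argument.

1. Given a one-way permutation $g$, set $\mathrm{lock}(x,r)=(g(x),r)$ and $\mathrm{pad}(x,r)=\langle r,x\rangle$ [19]. The lock map is a permutation.
2. Given any one-way function, there is a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ [20]. For a public uniform $\mu\in\{0,1\}^{3n}$, set $\mathrm{lock}(x,b)=G(x)+b\mu$ and $\mathrm{pad}(x,b)=b$. This scheme is binding for all but a $2^{-n}$ fraction of $\mu$ [21].

## III. The MDCE IRL Problem for Arbitrary Experts

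Without an assumption on the expert, even complete knowledge of its policy does not make the problem tractable.

*Theorem 1:* Consider a model with one feature and two actions, together with a circuit computing the probabilities of a stationary expert policy. Suppose the MDCE solution has weight $\hat\theta\in[0.5,1]\cup[1.3,1.4]$ and $I(\hat\theta)\ge1$. With $N$ given in unary, deciding which interval contains $\hat\theta$ is PSPACE-hard.

*Proof:* Every language in PSPACE has a public-coin interactive proof with completeness at least $0.99$ and soundness error at most $0.01$ [22]. Arrange it in $\ell$ rounds of one bit from each party, and allow the prover to resign in the first round.

The model plays this protocol, with actions as prover bits. At step $\ell$ the feature is $R=100\ell$ if the verifier accepts. The system then enters an absorbing state, where the feature equals the action bit. All other features are zero. Take $H=10R+1$, so that $\gamma H=10R$ and $\gamma^\ell\ge0.99$.

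Let $p(\theta)$ be the acceptance probability under $\pi_\theta$. The feature expectation is

$$\gamma^\ell R\left[p(\theta)+\frac{10}{1+\exp(-\theta)}\right],\tag{3}$$

which is continuous and strictly increasing in $\theta$. Let the expert resign and later play action 1 with probability $4/5$. Its feature expectation is $8\gamma^\ell R$.

For an input outside the language, $p\le0.01$, so the bracket crosses $8$ in $[1.3,1.4]$. For an input in the language, comparison with the honest prover in (2) gives

$$\theta\gamma^\ell R\,p(\theta)\ge0.99\,\theta\gamma^\ell R-\ell\log2.$$

Hence $p(\theta)\ge0.9$ for $\theta\ge0.5$, and the bracket crosses $8$ in $[0.5,1]$. In both cases the absorbing state contributes at least $0.15\gamma^{\ell+1}H\ge1$ to $I(\hat\theta)$. ■

The expert in this proof withholds the solution by resigning. A soft Bellman expert has no such freedom, so a different construction is needed.

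## IV. Zero-Knowledge Soft Bellman Policies

### A. A Three-Share Test

We use a secret-sharing test of the kind developed in [23]–[25]. Let $\Phi:\mathbf F_2^m\to\mathbf F_2^{m'}$ have coordinates of degree at most two. Put $\tilde\Phi(w,w')=\Phi(w+w')+\Phi(w)+\Phi(0)$. Third finite differences of $\Phi$ vanish, so, with indices modulo 3,

$$\sum_{j=0}^2\tilde\Phi(w^j,w^{j+1})=\Phi(w^0+w^1+w^2).\tag{4}$$

A triple of blocks $z^j=(w^j,\rho^j)\in\mathbf F_2^{m+m'}$ *passes test* $j$ if

$$\rho^{j+1}=\rho^j+\tilde\Phi(w^j,w^{j+1}).$$

By (4), a triple passes all three tests exactly when $w^0+w^1+w^2$ is a zero of $\Phi$ and $\rho^1,\rho^2$ take the values prescribed by tests 0 and 1. In particular, $w^0,w^1,\rho^0$ are unconstrained.

### B. The Model

The model is built from a circuit $C$ on $n$ input bits, a vector $r\in\{0,1\}^n$, and a pad scheme. Let $w$ list two bits $c_1,c_2$, an input $x'$ to $C$, and values for the gates of $C$, in that order. For $\delta\in\{0,1\}$, let $\Phi_\delta(w)=0$ be the quadratic system stating that every gate value is correct, that the output is 1, and that

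$$\delta c_1=0,\qquad \delta c_2\langle r,x'\rangle=0.\tag{5}$$

The state records the history of the current episode, which has six phases.

1. *Door.* The first bit of the action at step 0 selects a room $\delta$. The feature is $-1$ if $\delta=0$.
2. *Locks.* A list of $\ell=3(m+m')$ locks is created.
3. *Announcement.* The expert writes $\ell$ bits, one per step, using the first bit of each action. Adding the pads to these bits defines a triple, in the order $w^0,w^1,\rho^0,w^2,\rho^1,\rho^2$.
4. *Challenge.* The system draws $j\in\{0,1,2\}$ with probabilities $\frac12,\frac14,\frac14$.
5. *Opening.* The expert writes a seed for each position in blocks $j$ and $j+1$.
6. *Verdict.* The feature is $-R$ unless every seed matches its lock and the decoded blocks pass test $j$ for $\Phi_\delta$.

The system then enters an absorbing state. All other features are zero.

There are two versions, one for each scheme in Fact 3. In the *permutation version*, $d=1$, and the expert writes both the locks and the seeds bit by bit. In the *general version*, the system creates the locks from uniform seeds, as in the hidden-bits method [26]. There $d=n+1$, and each seed is opened with one action.

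Every episode has the same number $T$ of steps. Set

$$\gamma=1-\frac1{100T},\qquad R=6(Td+3n+2).$$

When $C$ has polynomial size, so does the model.

Given $x$ with $C(x)=1$, the *honest sampler* produces a trajectory as follows. It draws $\delta$ and all seeds uniformly. It forms $w$ from $x$ and a uniform pair $(c_1,c_2)$ satisfying (5). It draws $w^0,w^1,\rho^0$ uniformly and completes a triple that passes all tests and whose shares sum to $w$. It announces this triple under the pads, draws the challenge, and opens the requested locks with their original seeds. All irrelevant action bits are uniform.

### C. The Soft Bellman Policy of the Model

Let $t_1$ be the step at which the first bit of $w^2$ is announced. Define

$$\theta_b=(\gamma^{t_1}+b\,\gamma^{t_1+1})\log2,\qquad b\in\{0,1\}.$$

Since $\gamma^T\ge0.99$, we have $\theta_0\in[0.68,0.70]$ and $\theta_1\in[1.37,1.39]$.

*Lemma 1:* Suppose that the pad scheme is binding and that $C$ has polynomial size and exactly one satisfying input $x$. Let $b=\langle r,x\rangle$. For large $n$, the honest sampler is within total variation distance $4^{-n}$ of the trajectory law of $\pi_{\theta_b}$, and $I(\theta_b)\ge1/5$.

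*Proof:* Call a reachable state *safe* if some policy avoids the penalty from it with probability one. Call an action at a safe state *safe* if all its possible successors are safe. The initial state is safe. Define $V^\circ,Q^\circ,\pi^\circ$ by (1) with $\theta=\theta_b$, summing only over safe actions while keeping the factor $1/|\mathcal A|$. We first identify $\pi^\circ$ and then compare it with $\pi_\theta$.

Because the scheme is binding, a partial announcement is safe exactly when its decoded bits extend to a triple passing all three tests. Each announced bit is therefore either *free*, with both values safe, or *forced*, with one safe value:

- The bits of $w^0,w^1,\rho^0$ are free.
- The bit at step $t_1$ is forced exactly when $\delta=1$.
- The bit at step $t_1+1$ is forced exactly when $\delta=b=1$.
- All later announced bits are forced, because $x$ is unique.

In the permutation version, every lock bit is free and every opening bit is forced. In the general version, the safe actions at an opening step are the preimages of a lock, and their number depends only on the locks and the challenge.

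Consequently, after the door, the number of safe actions at a step never depends on which safe actions were taken after the door. By backward induction, $\pi^\circ$ is uniform on safe actions at all these steps. A step contributes to $V^\circ$ the logarithm of its fraction of safe actions, suitably discounted. In expectation, the two rooms differ only at steps $0$, $t_1$, and $t_1+1$. Hence

$$Q^\circ(\text{room }0)-Q^\circ(\text{room }1)=-\theta_b+(\gamma^{t_1}+b\gamma^{t_1+1})\log2=0,$$

and the door is chosen uniformly as well. Given its lock, a uniform seed is uniform among the preimages, and the honest announcement depends on it only through its pad. Thus $\pi^\circ$ has exactly the law of the honest sampler.

After an unsafe action, every policy incurs the penalty with probability at least $1/4$. Features are nonpositive, so (2) gives

$$Q_\theta(s,a)\le-\theta\gamma^TR/4\le-R/6$$

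for each unsafe action at a safe state. Also $V^\circ(s)\ge-Td-2$. With $\alpha=\exp(-3n)$, it follows that $\exp(-R/6)\le\alpha\exp V^\circ(s)$.

If $0\le V_\theta-V^\circ\le\Delta$ at the safe successors of $s$, then

$$\exp V^\circ(s)\le\exp V_\theta(s)\le(\exp\Delta+\alpha)\exp V^\circ(s).$$

Backward induction gives $0\le V_\theta-V^\circ\le T\alpha$ on safe states. Therefore $\pi_\theta(a|s)\ge\exp(-T\alpha)\pi^\circ(a|s)$ there. Both policies are uniform after the episode, so their trajectory laws differ by at most $T^2\alpha\le4^{-n}$.

Finally, under $\pi_\theta$ each room has probability $1/2+o(1)$, and the expected penalty in each is $o(1)$. The conditional means of $F(S_0,A_0)$ in the two rooms thus differ by $1+o(1)$. The $t=0$ term of $I(\theta)$ is at least $1/4-o(1)$. ■

### D. Forging Demonstrations

The *forger* knows only the model. It draws $\delta$, the seeds, and the challenge $j$ in advance. It draws $w^j,w^{j+1},\rho^j$ uniformly and computes $\rho^{j+1}$ from test $j$. It announces these two blocks under their pads and announces uniform bits for the third block. In all other respects it follows the honest sampler.

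*Lemma 2:* Suppose that $\sigma$ efficiently determines $C$, $r$, and a satisfying input $x$, and contains the independent public string $\mu$ if there is one. For a learner with a one-bit output, let $\Delta(\sigma)$ be the difference between its probabilities of outputting 1 on honest and on forged demonstrations. Then $\mathbf E|\Delta(\sigma)|$ is negligible.

*Proof:* The honest challenge is independent of all earlier choices, so we may draw it first. For each $j$ and $w$, the variables $w^j,w^{j+1},\rho^j$ are uniform and independent of the seeds. The seeds of block $j+2$ enter the trajectory only through their locks and pads. Replacing these pads by fresh uniform bits therefore gives exactly the forged law. Since the scheme is hiding, no polynomial-time test distinguishes polynomially many honest demonstrations from forged ones, even when it knows $\sigma$.

Consider the following test. It runs the learner once on honest and once on forged demonstrations of its own making, obtaining an output difference $\hat\Delta\in\{-1,0,1\}$. It runs the learner on the supplied demonstrations, obtaining a bit $B$. It then outputs 1 with probability $(1+\hat\Delta B)/2$. Its advantage is $\mathbf E[\Delta(\sigma)^2]/2$, which must be negligible. The claim follows from the Cauchy–Schwarz inequality. ■

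### E. Hardness of Reward Recovery

*Theorem 2:* If one-way permutations exist, there is a source with one feature and two actions that has the following properties for large $n$.

1. Every $\sigma$ is explained by a weight $\theta\in[0.68,0.70]\cup[1.37,1.39]$ with $I(\theta)\ge1/5$.
2. The demonstrations are played against the simulator by a polynomial-time agent that holds $\sigma$ and has private memory.
3. Every learner decides whether $\theta>1$ with probability at most $1/2$ plus a negligible amount.

*Proof:* Let $g$ be the permutation. Draw $x,r$ uniformly, put $y=g(x)$, and let $C$ test whether $g(x')=y$. Use the permutation version with the honest sampler. Lemma 1 gives the first property. The second holds because the sampler chooses the seeds itself and needs the challenge only when it is announced.

The model can be constructed from $(y,r)$, and $\theta>1$ exactly when $\langle r,x\rangle=1$. By Lemma 2, replacing the demonstrations by forged ones changes a learner's success probability negligibly. The third property now follows from Fact 2. ■

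An arbitrary one-way function may have many preimages. We isolate one by hashing [27].

*Theorem 3:* If one-way functions exist, there is a source with one feature and $(n+1)$-bit actions such that the following holds for every learner and all large $n$. With probability greater than $n^{-3}$, the secret is explained by a weight $\theta$ with $I(\theta)\ge1/5$, and the learner's output has $\mathrm{err}(\tilde\theta,\theta)>1/100$.

*Proof:* Let $g$ be one-way. The source draws $x,r,\mu$ uniformly, an integer $i$ uniformly from $\{1,\dots,n+1\}$, and a uniform matrix $h\in\mathbf F_2^{i\times n}$. It puts $y=g(x)$ and $v=hx$. The circuit $C$ tests whether $g(x')=y$ and $hx'=v$. The source uses the general version with the honest sampler.

Let $\mathcal E$ be the event that $i=\lceil\log_2|g^{-1}(y)|\rceil+1$ and $C$ has exactly one satisfying input, where preimages are counted in $\{0,1\}^n$. This event depends only on $(y,h,v)$. Each other preimage satisfies the hash condition with probability $2^{-i}$, so

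$$\mathbf{Prob}(\mathcal E)\ge\frac1{2(n+1)}.$$

Suppose that some learner violates the theorem for infinitely many $n$, and consider those $n$. Guess that $\langle r,x\rangle=1$ exactly when $\tilde\theta>1$. Whenever Lemma 1 applies, $\mathrm{err}\le1/100$ implies $|\tilde\theta-\theta_b|<0.23$, and the guess is correct. By Fact 3 and Lemma 2, the probability that $\mathcal E$ holds and the guess is wrong on *forged* demonstrations is at most $2n^{-3}$ for large $n$.

Given only $(y,h,v)$, we now estimate each coordinate of $x$. Draw $r$ and $\mu$, run the learner on forged demonstrations for $r$ and for $r$ with that coordinate flipped, and add the two guesses. A union bound over the $2n$ guesses shows that $\mathcal E$ holds and $x$ is recovered with probability at least

$$\frac1{2(n+1)}-\frac4{n^2}.$$

To invert $g$ on input $y$, draw $i,h$ as above, draw $v\in\mathbf F_2^i$ uniformly, and run this procedure. For any triple $(y,h,v)$ in $\mathcal E$, the ratio of its probability here to its probability under the source is $|g^{-1}(y)|2^{-i}\ge1/4$. We therefore invert $g$ with probability at least $1/(10n)$ for infinitely many $n$, a contradiction. ■

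## V. Algorithms

### A. A Linear Equation for the Weights

The *fork experiment* for a stationary policy $\pi$ draws independent times $\tau,\tau',\tau''$, each equal to $t$ with probability $(1-\gamma)\gamma^t$. It simulates a main trajectory and two branches. The first branch copies the main trajectory through $A_\tau$, and the second copies it through $S_\tau$. Both then continue independently under $\pi$.

Let $X$ and $Y$ be the values of $f(S,A)$ and $-\log\pi(A|S)$ on the main trajectory at time $\tau+\tau'$. Let $Z$ be the feature vector on the first branch minus that on the second, both at time $\tau+\tau''$.

*Lemma 3:* For $\pi=\pi_\theta$,

$$H^3\,\mathbf E[ZX^\top]=I(\theta),\qquad H^3\,\mathbf E[ZY]=-I(\theta)\theta.\tag{6}$$

*Proof:* Condition on $(S_\tau,A_\tau)=(s,a)$. Then $Z$ is independent of $(X,Y)$, with $\mathbf EZ=\psi(s,a)/H$ and $\mathbf EX=F(s,a)/H$. By (1) and (2),

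$$H\,\mathbf E[\theta^\top X+Y]=V_\theta(s)+H\log|\mathcal A|,$$

which does not depend on $a$. Now average over $(s,a)$, whose law is the discounted occupancy measure divided by $H$, and use $\sum_a\pi_\theta(a|s)\psi(s,a)=0$. ■

*Lemma 4:* Suppose that $\hat I$ and $\hat c$ approximate $I(\theta)$ and $-I(\theta)\theta$ within $\Delta$ in every entry, where $\theta\in\Theta$. Any minimizer $\tilde\theta$ of $\|\hat I\theta'+\hat c\|_\infty$ over $\theta'\in\Theta$ has $\mathrm{err}(\tilde\theta,\theta)\le8N^4\Delta$.

*Proof:* Throughout $\Theta$, the vectors $\hat I\theta'+\hat c$ and $I(\theta)(\theta'-\theta)$ differ by at most $2N^2\Delta$ in each entry. Hence $\|I(\theta)(\tilde\theta-\theta)\|_\infty\le4N^2\Delta$. Also $\|\tilde\theta-\theta\|_1\le2N^2$. ■

The minimization in Lemma 4 is a linear program with $K+1$ variables.

### B. Recovering Weights from a Predictor

*Theorem 4:* There are an absolute constant $c$ and a randomized algorithm with the following property. Given a model of size at most $N$, a predictor $\hat\pi$, and $\epsilon\in(0,1)$, it runs in time polynomial in $N$, $1/\epsilon$, and the size of the predictor. With probability at least $1-\epsilon$, its output satisfies

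$$\mathrm{err}(\tilde\theta,\theta)\le\epsilon+N^c\sqrt{\mathcal L(\hat\pi,\theta)}\quad\text{for all }\theta\in\Theta.$$

*Proof:* Run independent fork experiments with $\hat\pi$, average $H^3ZX^\top$ and $H^3ZY$, and solve the program in Lemma 4. These variables are bounded by a polynomial in $N$. By Hoeffding's inequality, polynomially many experiments make every sampling error at most $\epsilon/(8N^4)$, except with probability $\epsilon/2$. A polynomial cutoff on the running time costs at most another $\epsilon/2$. Neither event involves $\theta$.

It remains to bound the bias for a fixed $\theta$. The Cauchy–Schwarz inequality gives

$$\Sigma\triangleq\sum_t(t+1)\gamma^t\sqrt{\kappa_t}\le\sqrt{2H^3\mathcal L(\hat\pi,\theta)}.$$

Couple the experiments for $\pi_\theta$ and $\hat\pi$ until their first differing action. In the former, each of the three paths is marginally a trajectory of $\pi_\theta$, and it reaches time $t$ with probability at most $(t+1)\gamma^t$. By Pinsker's inequality, the coupling fails with probability at most $3\Sigma$.

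We must also account for the change of logarithm in $Y$. For any distributions $p,p'$, the negative part of $\log(p/p')$ has $p$-mean at most their total variation distance. Thus

$$\mathbf E_p|\log(p/p')|\le\mathrm{KL}(p\|p')+\sqrt{2\,\mathrm{KL}(p\|p')}.\tag{7}$$

Since $\kappa_t\le N^2$, replacing $-\log\pi_\theta$ by $-\log\hat\pi$ in the $\pi_\theta$ experiment changes $Y$ by at most $(N+2)\Sigma$ in mean absolute value. After this replacement, all variables are polynomially bounded, and the coupling applies. Both expectations in (6) therefore have bias at most $N^{O(1)}\Sigma$. Lemma 4 completes the proof. ■

### C. Recovering Weights from Expert Queries

*Theorem 5:* Suppose that $\theta\in\Theta$ and that an oracle returns independent draws from $\pi_\theta(\cdot|s)$ at requested states. Then one can achieve $\mathrm{err}(\tilde\theta,\theta)\le\epsilon$ with probability $1-\epsilon$ in time polynomial in $N$, $|\mathcal A|$, and $1/\epsilon$.

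*Proof:* Run the fork experiment with the oracle. At the one state where $Y$ is needed, write $p=\pi_\theta(\cdot|s)$ and draw $k$ further actions, with counts $k_a$. Use $\hat p_a=(k_a+1)/(k+|\mathcal A|)$ in place of $p_a$. Since $\mathbf E[1/(k_a+1)]\le1/((k+1)p_a)$, Jensen's inequality gives

$$\mathbf E\,\mathrm{KL}(p\|\hat p)\le\log\mathbf E\sum_a\frac{p_a^2}{\hat p_a}\le\frac{|\mathcal A|}k.$$

By (7), the bias is at most $N^{O(1)}\sqrt{|\mathcal A|/k}$ for $k\ge|\mathcal A|$. The estimate of $Y$ is at most $\log(k+|\mathcal A|)$. Take $k$ polynomially large, average, and apply Lemma 4. ■

### D. Learning a Predictor from Demonstrations

*Lemma 5:* Suppose that one-way functions do not exist. For every source and polynomial $q\ge1$, some learner has the following property for infinitely many $n$. With probability at least $1-1/q(n)$, it outputs a predictor with $\mathcal L(\hat\pi,\theta)\le1/q(n)$ for every $\theta$ that explains $\sigma$.

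*Proof:* Put $\nu=1/(9N^3q)$, $\zeta=\nu^2/(4q)$, and $D=\lceil(|\sigma|+1)/\zeta^2\rceil$. The learner draws $J$ uniformly from $\{0,\dots,D-1\}$. Its data $\mathcal D$ consist of $1^n$, the model, $J$, and $J$ demonstrations.

For the analysis, take one more demonstration, a uniform time $t<t_{\rm f}$, and a uniform index $i\le d$. Let $U$ consist of $S_t$ and the first $i-1$ bits of $A_t$, and let $W$ be bit $i$. Define

$$p_\sigma=\mathbf{Prob}(W=1|\sigma,U),\qquad\bar p=\mathbf{Prob}(W=1|\mathcal D,U).$$

The total information that $D$ demonstrations carry about $\sigma$ is at most $|\sigma|$. By the chain rule, the mutual information between $\sigma$ and $W$ given $(\mathcal D,U)$ is at most $|\sigma|/D$. Demonstrations are independent given $\sigma$, so Pinsker's inequality gives $\mathbf E|p_\sigma-\bar p|\le\zeta$.

Apply Fact 1 to the function that maps all random bits of this experiment to $(\mathcal D,U)$. Recomputing $W$ from the inverter's output gives a bit whose conditional mean is within $\zeta$ of $\bar p$ on average. The learner fixes $\lceil\zeta^{-2}\rceil$ independent random tapes for the inverter. Let $\check p(U)$ be the average of the resulting bits. This function has a polynomial-size circuit, and $\mathbf E|\check p-p_\sigma|\le3\zeta$. By Markov's inequality, with probability at least $1-1/q$ over $\sigma$, the data, and the tapes,

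$$\mathbf E_U|\check p-p_\sigma|\le3q\zeta.\tag{8}$$

Assume (8), and let $\theta$ explain $\sigma$. The left side of (8) is the total variation distance between $(U,W)$ and the pair obtained by redrawing $W$ from $\check p(U)$. It changes by at most $2^{1-n}$ if the extra demonstration comes from $\pi_\theta$. Under that law, writing $p_\theta(U)$ for the true next-bit probability, we get $\mathbf E|\check p-p_\theta|\le\nu^2$ for large $n$.

Define the predictor by clipping $\check p$ to $\hat p\in[\nu,1-\nu]$. It satisfies $\hat\pi\ge\nu^d\ge\exp(-N^2)$ for large $n$, and

$$\mathbf E\,\mathrm{KL}(p_\theta\|\hat p)\le\mathbf E\frac{(p_\theta-\hat p)^2}{\hat p(1-\hat p)}\le\frac2\nu(2\nu^2+2\nu^2)=8\nu.$$

Summing over action bits and times gives

$$\mathcal L(\hat\pi,\theta)\le8\nu dt_{\rm f}+\gamma^{t_{\rm f}}HN^2\le8N^3\nu+N^3\exp(-N)\le1/q$$

for large $n$. ■

## VI. Equivalence of Recovery, Prediction, and Inversion

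Call a source *predictable* if the conclusion of Lemma 5 holds for every polynomial $q\ge1$. Call it *recoverable* if the same statement holds with an estimate $\tilde\theta$ in place of the predictor and $\mathrm{err}(\tilde\theta,\theta)$ in place of $\mathcal L(\hat\pi,\theta)$.

*Theorem 6:* The following statements are equivalent.

1. One-way functions do not exist.
2. Every source is predictable.
3. Every source is recoverable.
4. Every source with a single feature is recoverable.

*Proof:* Lemma 5 shows that statement 1 implies statement 2. Given statement 2 and a polynomial $q$, learn a predictor with the polynomial $4q^2N^{2\lceil c\rceil}$ in place of $q$, and apply Theorem 4 with $\epsilon=1/(2q)$. Both the error and the failure probability are at most $1/q$, which proves statement 3. Statement 3 includes statement 4. If one-way functions exist, the source of Theorem 3 violates statement 4 with $q(n)=n^3$. ■

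## VII. Conclusions

In circuit-described models with polynomially bounded parameters, the difficulty of MDCE IRL depends on the expert and on how it is observed. For arbitrary experts the problem is PSPACE-hard. For soft Bellman experts with polynomially many actions, repeated queries make it tractable. For efficiently samplable soft Bellman demonstrations, average-case recovery is equivalent to predicting actions and to inverting one-way functions. The obstacle in our construction is the expert's own entropy, which affects its choices but cannot be read efficiently from its trajectories.

The hard models are artificial, and we make no claim about any particular queuing network. From an arbitrary one-way function, our lower bound uses long actions, a sampler that also generates the system's randomness, and an inverse-polynomial fraction of instances. One-way permutations remove all three restrictions. We have not characterized passive recovery when the demonstrations cannot be sampled efficiently.
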